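\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\arc}{\mathfrak{a}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\title[Log gases in the non-confining quartic potential]{Log gases in the non-confining quartic potential: the Biane--Speicher conjecture and self-organized criticality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
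We study the free Fokker--Planck equation for the non-confining potential $V(x)=\frac{x^2}{2}+g\frac{x^4}{4}$, $g<0$. We prove the conjecture of Biane and Speicher in the full range $-\frac1{12}<g<0$: solutions whose initial support is close enough to the origin stay bounded and converge exponentially to the planar measure of Br\'ezin, Itzykson, Parisi and Zuber. For symmetric data, we give an explicit necessary and sufficient condition for non-explosion. We then follow solutions through explosion. For every $g<0$ and every initial probability measure, there is a unique global solution, which may lose mass at infinity, and it converges to a stationary measure. For $g<-\frac1{12}$ and an open set of data, containing all those supported close enough to the origin, the gas tunes itself to the critical point. Its limit is the critical measure, whose density vanishes with exponent $3/2$, and its mass at time $t$ is $\frac1{12|g|}\left(1+81\pi^2t^{-2}+o(t^{-2})\right)$.
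\end{abstract}
\maketitle

\section{Introduction}
\subsection{The free Fokker--Planck equation without confinement}
This paper is about the long time behavior of the equation
\begin{equation}\label{eq:fp}
\partial_t\mu_t=\partial_x\Big[\mu_t\Big(\frac12V'-H\mu_t\Big)\Big],\qquad H\mu(x)=p.v.\int\frac{\mu(du)}{x-u},
\end{equation}
for $V(x)=\frac{x^2}2+g\frac{x^4}4$ with $g<0$. It governs the law of the free diffusion $dX_t=dS_t-\frac12V'(X_t)dt$, and it is the formal gradient flow of the entropy
\[
\Sigma(\mu)=\frac12\int V\,d\mu-\frac12\iint\log|x-u|\,\mu(dx)\mu(du).
\]
This entropy is not bounded below, and the drift carries points to infinity in finite time.

It is convenient to trade the coupling for the mass. If we push $\mu_t$ forward by $x\mapsto\sqrt{|g|}\,x$ and multiply it by $|g|$, we obtain a solution of \eqref{eq:fp}, in the same time variable, with
\[
V(x)=\frac{x^2}{2}-\frac{x^4}{4}\qquad\text{and initial mass } m=|g|.
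\]
\emph{We use this normalization from now on.} For $0\le m\le\frac1{12}$, Br\'ezin, Itzykson, Parisi and Zuber \cite{BIPZ} found a stationary measure of mass $m$:
\begin{equation}\label{eq:nu}
\begin{gathered}
\nu_m(dx)=\frac1{2\pi}(b_m^2-x^2)\sqrt{(a_m^2-x^2)_+}\,dx,\\
a_m^2=\frac{2-2\sqrt{1-12m}}3,\qquad b_m^2=\frac{2+\sqrt{1-12m}}3 .
\end{gathered}
\end{equation}
At $m=\frac1{12}$, both $a_m$ and $b_m$ equal $a_*=\sqrt{2/3}$, and $\nu_*=\nu_{1/12}$ has density $\frac1{2\pi}(a_*^2-x^2)_+^{3/2}$. This is the critical point of pure two-dimensional gravity \cite{DGZ}.

We keep the usual weak formulation of \eqref{eq:fp}, but we do not require the mass to be conserved.

\begin{defn}
A \emph{solution} is a vaguely continuous family $(\mu_t)_{t\ge0}$ of positive measures on $\R$, with bounded masses $m(t)=\mu_t(\R)$, such that for all $f\in C_c^\infty(\R)$
\begin{equation}\label{eq:weak}
\frac{d}{dt}\int f\,d\mu_t=\frac12\iint\frac{f'(x)-f'(u)}{x-u}\mu_t(dx)\mu_t(du)-\frac12\int V'f'\,d\mu_t .
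\end{equation}
It \emph{explodes} if $m(t)$ is not constant.
\end{defn}

\begin{thm}\label{thm:global}
Every finite positive measure $\mu_0$ is the initial data of a unique solution. The mass $m(t)$ is non-increasing, and its limit satisfies $m_\infty\le\frac1{12}$. For $t>0$, the measure $\mu_t$ has a continuous density, which converges uniformly and in $L^1$ to that of $\nu_{m_\infty}$ as $t\to\infty$.
\end{thm}

In particular, every solution explodes when $g<-\frac1{12}$. No choice is made at the explosion: for compactly supported data, the solution is the vague limit of those for the confining potentials $V+x^6/n$. Allez and Dumaz \cite{AD} studied a different continuation, in which exploding particles are restarted. In \cite[Remark 3.1]{AD} they mention, for the cubic potential, the model in which particles are killed at infinity, and leave it aside. Ours is the quartic mean-field version of that model.

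\subsection{Stability up to the critical coupling}
Biane and Speicher \cite[Section 7]{BS} observed that the free diffusion stays bounded if $|g|$ and the initial support are small, and conjectured that it converges to the measure \eqref{eq:nu}. Donati-Martin, Groux and Ma\"ida \cite[Section 4]{DGM} record this conjecture as an open problem for $-\frac1{12}<g<0$. For small $|g|$, the solution remains where $V$ is convex. This is the setting of Guionnet and Shlyakhtenko \cite{GS}, and of Mustapha \cite{Mu}, who obtained exponential stability for $|g|<(81+36\sqrt5)^{-1}\approx\frac1{161}$ from a HWI inequality. For $|g|>\frac1{16}$, however, $V$ is not convex even on the support of the expected limit.

The next theorem covers the whole range. We write $W_\infty$ for the Wasserstein distance of order $\infty$ between measures of equal mass.

\begin{thm}\label{thm:bs}
Let $0<m<\frac1{12}$. There exists $r>0$ such that, if $\mu_0$ has mass $m$ and $\supp\mu_0\subset[-r,r]$, then the solution does not explode, $\supp\mu_t\subset[-a_*,a_*]$, and for some constant $C$
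\[
W_\infty(\mu_t,\nu_m)\le Ce^{-\lambda t},\quad\forall t\ge0,\qquad\text{where }\lambda=\tfrac12\sqrt{1-12m}.
\]
If $m\le\frac1{18}$, any $r<(1-9m)a_*$ is admissible.
\end{thm}

Some condition on $\mu_0$ is needed, since mass placed far away escapes. For symmetric data we find the exact one.

\begin{thm}\label{thm:basin}
Let $\mu_0$ be symmetric, with mass $m\in(0,\frac1{12}]$. The solution does not explode if and only if there exists $X\ge a_m$ such that
\begin{equation}\label{eq:basin}
\supp\mu_0\subset[-X,X]\qquad\text{and}\qquad\int\frac{(\mu_0+\nu_m)(du)}{X-u}\le V'(X).
\end{equation}
\end{thm}

\subsection{Self-organized criticality}
Our main results describe all solutions, exploding or not. For a signed measure $\sigma$, set $\|\sigma\|=\sup_I|\sigma(I)|$, where $I$ runs over intervals. Let $\arc$ be the arcsine law on $[-a_*,a_*]$.

\begin{thm}\label{thm:tri}
Every solution satisfies exactly one of the following.
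\begin{enumerate}[\upshape(I)]
\item $m_\infty<\frac1{12}$, and $\|\mu_t-\nu_{m_\infty}\|\le Ce^{-ct}$ for some $C,c>0$.
\item $m_\infty=\frac1{12}$, and $\big\|t^2(\mu_t-\nu_*)-\frac{27\pi^2}{4}\,\arc\big\|\to0$ as $t\to\infty$.
\item $m_\infty=\frac1{12}$, and $\|\mu_t-\nu_*\|=O(t^{-5})$.
\end{enumerate}
The sets of initial data of type \textup{(I)} and of type \textup{(II)} are open for the weak topology.
\end{thm}

One might expect that a supercritical gas loses a little too much mass, so that the limit $\nu_*$ would need finely tuned data. This is not the case.

\begin{thm}\label{thm:soc}
Let $\mu_0$ be symmetric, and assume that for some $\eta>0$
\begin{equation}\label{eq:dom}
\mu_0([-x,x])\ge(1+\eta)\,\nu_*([-x,x]),\qquad\forall x>0.
\end{equation}
Then all measures in a weak neighborhood of $\mu_0$, symmetric or not, are of type \textup{(II)}. In particular, for every $m>\frac1{12}$ there exists $r>0$ such that, if $\mu_0$ is any measure of mass $m$ supported in $[-r,r]$, then $\mu_t\to\nu_*$ and
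\[
m(t)=\frac1{12}\Big(1+\frac{81\pi^2}{t^2}+o(t^{-2})\Big).
\]
\end{thm}

In the static model, the pure gravity edge appears only at $g=-\frac1{12}$. Started near the origin, the dynamics reaches it for every $g<-\frac1{12}$. Following \cite{BTW}, we call this self-organized criticality.

\begin{rmk}\
\begin{enumerate}[(i)]
\item The mechanism is that a small excess of mass $\eps=m(t)-\frac1{12}$ leaves through each edge at the rate $\frac{2}{3\sqrt3\pi}\eps^{3/2}$. The edges adjust in a time of order $\eps^{-1/4}$, whereas $\eps$ changes on the longer scale $\eps^{-1/2}$. The leak therefore slows down before the mass can become subcritical. Proposition \ref{prop:key} makes this precise.
\item The three types occur for every initial mass $m>\frac1{12}$, and the exponent $5$ in (III) is optimal (Remark \ref{rmk:end}).
\item Several tools have known ancestors. The complex Burgers equation for the Cauchy transform is classical \cite{RS}. Lemma \ref{lem:reg} is modelled on estimates of Biane \cite{Bi} for $V=0$, and of \cite{BS} for confining potentials. Comparison principles for distribution functions appear in \cite{BKM,BDLL}. Stationary measures are classified through an algebraic equation, as in \cite{DGM}. Allez and Dumaz \cite{AD} computed the stationary flux of their model from a double zero in the upper half-plane, and Proposition \ref{prop:key} is a dynamical counterpart of that computation.
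\end{enumerate}
\end{rmk}

Section \ref{sec:prelim} introduces the characteristics and a maximum principle. Theorem \ref{thm:global} is proved in Section \ref{sec:global}, Theorems \ref{thm:bs} and \ref{thm:basin} in Section \ref{sec:sub}, and Theorems \ref{thm:tri} and \ref{thm:soc} in Section \ref{sec:crit}. Two auxiliary lemmas are proved in the appendix.

\section{Preliminaries and notations}\label{sec:prelim}
We fix a bound $M$ on the masses of all solutions under consideration. In this section and in Appendix \ref{app:reg}, constants depend only on $M$ unless stated otherwise. We write $z=x+iy$ for a point of the upper half-plane $\HH$, and set
\[
B(z)=-\tfrac12V'(z)=\tfrac12(z^3-z),\qquad G_t(z)=\int\frac{\mu_t(du)}{z-u},\qquad w_t=G_t+B,\qquad p(t)=\int u\,\mu_t(du).
\]
For the measure $\nu_m$, the function $w$ is $\omega_m(z)=\frac12(z^2-b_m^2)\sqrt{z^2-a_m^2}$, where the root is asymptotic to $z$. It satisfies $\omega_m\omega_m'=BB'+mz$. It is negative on $(a_m,b_m)$ and positive on $(b_m,\infty)$.

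\subsection{Characteristics}
\begin{lem}\label{lem:burgers}
For any solution, $m(t)$ is non-increasing, $p(t)$ exists for almost every $t$, and $\int_t^{t+\tau}|p|\le C\sqrt\tau$ for $\tau\le1$. In $\HH$, and in integrated form in time,
\begin{equation}\label{eq:burgers}
\partial_tw+ww'=\tfrac12R_t',\qquad R_t(z)=B(z)^2+m(t)z^2+p(t)z .
\end{equation}
\end{lem}
\begin{proof}
Let $\chi\in C_c^\infty(\R)$ be even, non-increasing on $\R_+$, equal to $1$ on $[0,\frac12]$, and such that $\chi'<0$ on $[1,2]$. Take $f=\chi(\cdot/L)$ in \eqref{eq:weak}, with $L\ge2$. Since $f'B\le0$, we get for $t<t'$
\[
\int f\,d\mu_{t'}+cL^2\int_t^{t'}\mu_s(L\le|x|\le2L)\,ds\le\int f\,d\mu_t+CL^{-2}(t'-t).
\]
Letting $L\to\infty$ gives $m(t')\le m(t)$. Summing over dyadic scales gives $\int_t^{t+\tau}\!\int|x|\,d\mu_s\,ds\le ML\tau+C/L$, and we choose $L=2\tau^{-1/2}$. By dominated convergence, we may now test against $\chi(u/L)/(z-u)$ and let $L\to\infty$. Expanding $B(u)$ around $z$, we find $\partial_tG=-GG'-(BG)'+mz+p/2$, which is \eqref{eq:burgers}.
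\end{proof}

A \emph{characteristic} is a solution of $\dot z(s)=w_s(z(s))$ in $\HH$. Since $\im G\le0$, a characteristic followed backward in time stays in $\HH$ as long as it stays bounded. By \eqref{eq:burgers}, it obeys Newton's equation:
\begin{equation}\label{eq:newton}
\ddot z=\tfrac12R_s'(z),\qquad\text{so that}\qquad\ddot y=ky,\quad k=\frac{\im (BB')(z)}{y}+m(s).
\end{equation}
The following estimates are deduced from \eqref{eq:newton} in Appendix \ref{app:reg}.

\begin{lem}\label{lem:reg}
Every solution has the following properties.
\begin{enumerate}[\upshape(i)]
\item $|G_t(z)|\le C(1+|z|+t^{-1/2})$ on $\HH$.
\item $G$ extends continuously to $(0,\infty)\times\overline\HH$. On $\{t\ge t_0,\ |z|\le L\}$, it is H\"older continuous, with constants depending only on $M$, $t_0>0$ and $L$. In particular, $\mu_t$ has a continuous density $\rho_t$ for $t>0$.
\item There exists $L_0\ge2$ such that, for $|x|\ge L\ge L_0$ and $t\ge3L^{-2}$,
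\[
|x|^3\rho_t(x)\le CL^3\sup\big\{\rho_s(u):\ t-2L^{-2}\le s\le t,\ \big||u|-L\big|\le1\big\}.
\]
\end{enumerate}
\end{lem}

On the real line, $w_t=v_t-i\pi\rho_t$, where $v_t=H\mu_t+B$ is the velocity. By (i) and (iii), after enlarging $L_0$,
\begin{align}
&\rho_t(x)\le C_{t_0}(1+|x|)^{-3}&&\text{for }t\ge t_0>0,\label{eq:tail}\\
&\tfrac14x^4\le xv_t(x)\le x^4&&\text{for }t\ge1,\ |x|\ge L_0-1.\label{eq:out}
\end{align}

Solutions form a compact family. Indeed, \eqref{eq:weak} gives equicontinuity in time, and it passes to vague limits because its kernel belongs to $C_0(\R^2)$. Thus every sequence of solutions has a subsequence converging vaguely, at all times, to a solution. Along it, by (ii) and \eqref{eq:tail}, $w$ converges locally uniformly on $(0,\infty)\times\overline\HH$. Moreover, for $t>0$, $\rho_t$ converges uniformly and in $L^1$, and $m(t)$ and $p(t)$ converge.

\subsection{Flux and maximum principle}
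Define on $\HH$ the harmonic functions
\begin{equation}\label{eq:flux}
j_t=-\frac1{2\pi}\im(w_t^2-R_t),\qquad F_t(z)=\frac1\pi\int\arg(z-u)\,\mu_0(du)+\int_0^tj_s(z)\,ds .
\end{equation}
By \eqref{eq:burgers}, $(\partial_y+i\partial_x)F_t=G_t/\pi$. Hence $F_t(z)=e(t)+\frac1\pi\int\arg(z-u)\mu_t(du)$ for a locally bounded function $e$. By Lemma \ref{lem:reg} and \eqref{eq:tail}, $F$ is $C^1$ on $(0,\infty)\times\overline\HH$. On the real line,
\[
F_t(x)=e(t)+\mu_t((x,\infty)),\qquad\partial_tF=j=\rho v .
\]
We call $j$ the flux. Let $\tilde F,\tilde\rho,\tilde v$ be attached in the same way to a second family of measures, not necessarily a solution: $\tilde F$ is the harmonic extension of its tail function, up to a function of time. Then on $\R$
\begin{equation}\label{eq:L}
\rho v-\tilde\rho\tilde v=-\LL(F-\tilde F),\qquad\LL=\bar v\,\partial_x-\pi\bar\rho\,\partial_y,\quad\bar v=\frac{v+\tilde v}2,\quad\bar\rho=\frac{\rho+\tilde\rho}2 .
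\end{equation}

\begin{lem}\label{lem:max}
Assume that $\bar\rho\ge0$ and $\bar\rho+|\bar v-B|\le C(1+|x|+t^{-1/2})$. Let $U$ be bounded and continuous on $(t_0,t_1]\times\overline\HH$, where $t_0\ge0$, and harmonic in $z$. Assume that
\begin{enumerate}[\upshape(a)]
\item $\limsup_{t\downarrow t_0}\sup_{|x|\le L}U(t,x)\le0$ for every $L$,
\item at every point $(t,x)$ with $x\in\R$ and $U>0$, the function $U$ is locally $C^1$ and $\partial_tU+\LL U\le0$.
\end{enumerate}
Then $U\le0$. If $U$ vanishes on the imaginary axis and \textup{(a)}, \textup{(b)} are assumed only for $x>0$, then $U\le0$ for $x>0$.
\end{lem}
\begin{proof}
The function $\psi=\log|z+i|\ge0$ is harmonic, and $\LL\psi=\frac{x\bar v-\pi\bar\rho}{1+x^2}\ge-C(1+t^{-1/2})$. Hence $\Psi=\psi+C'(t+\sqrt t)$ satisfies $\partial_t\Psi+\LL\Psi>0$ for $C'$ large. Suppose that $U-\delta\Psi$ takes a positive value for some $\delta>0$. It tends to $-\infty$ with $|z|$. By (a) and harmonicity, its maximum is attained at a real point and a time $t>t_0$. There its derivatives satisfy $\partial_t\ge0$, $\partial_x=0$ and $\partial_y\le0$, which contradicts (b). For the last assertion, argue in the first quadrant.
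\end{proof}

For two solutions, apply the lemma to $\pm(F-\tilde F)$ minus a constant. It shows that $\sup(F_t-\tilde F_t)$ is non-increasing and $\inf(F_t-\tilde F_t)$ is non-decreasing on $(0,\infty)$. Thus
\begin{equation}\label{eq:contr}
\|\mu_t-\tilde\mu_t\|\le\|\mu_s-\tilde\mu_s\|,\qquad0<s\le t .
\end{equation}
Likewise, $\|F_{t+\tau}-F_t\|_\infty$ is non-increasing in $t$. Set $\JJ(t)=\sup_{s\ge t}\|j_s\|_{L^\infty(\R)}$. Dividing by $\tau$ and letting $\tau\to0$, and then using Lemma \ref{lem:reg}(iii) and \eqref{eq:out}, we obtain for $t\ge2$
\begin{equation}\label{eq:J}
\JJ(t)\le\sup_{t-\frac12\le s\le t}\|j_s\|_{L^\infty(\R)}\le C\sup\big\{|j_s(x)|:\ t-1\le s\le t,\ |x|\le L_0+1\big\}.
\end{equation}
Since $F_{t+\tau}-F_t$ is bounded and harmonic, we also have $|j_t|\le\JJ(t)$ on all of $\HH$. Finally,
\begin{equation}\label{eq:lip}
\|\mu_{t'}-\mu_t\|\le2\int_t^{t'}\JJ(s)\,ds,\qquad 0<t\le t'.
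\end{equation}

\section{Proof of Theorem \ref{thm:global}}\label{sec:global}
We first identify the stationary states.

\begin{lem}\label{lem:stat}
If a solution satisfies $\JJ(t)=0$ for some $t>0$, then $\mu_t=\nu_m$ for some $m\in[0,\frac1{12}]$.
\end{lem}
\begin{proof}
By \eqref{eq:flux}, $w_t^2-R_t$ is a real constant. So $w_t^2$ is a real polynomial of degree six, without terms in $z^5$ and $z^3$, whose non-real roots have even multiplicity. Let $\alpha_1<\beta_1<\dots<\alpha_n<\beta_n$ be its roots of odd multiplicity. Then
\[
w_t(z)=Q(z)\prod_{l=1}^n\sqrt{(z-\alpha_l)(z-\beta_l)},
\]
where $Q$ is a real polynomial of degree $3-n$ with leading coefficient $\frac12$. If $n=0$, then $\mu_t=0=\nu_0$. Otherwise, positivity of $\rho_t$ means that $(-1)^{n-l}Q\le0$ on $(\alpha_l,\beta_l)$. Given its signs at $\pm\infty$, the polynomial $Q$ must change sign at least $n+1$ times. Hence $n=1$, and $Q$ has one root on each side of $(\alpha_1,\beta_1)$.

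The six roots of $w_t^2$ have sum zero. We may therefore write $\alpha_1,\beta_1=c\mp a$ and the roots of $Q$ as $-\frac c2\mp b$, with $b\ge a+\frac32|c|$. The sum of the cubes of the six roots also vanishes, and it equals $6c(\frac14c^2+a^2-b^2)$. This forces $c=0$. Expanding $w_t$ at infinity gives $b^2+\frac12a^2=1$. Together with $b\ge a$, this means that $(a,b)=(a_m,b_m)$ for some $m\le\frac1{12}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
\emph{Existence.} We use \cite[Theorem 3.1]{BS}: if a polynomial potential $\tilde V$ satisfies $x\tilde V'(x)\ge\alpha x^2-\beta$ with $\alpha>0$, then the corresponding equation has a global probability solution for every compactly supported initial probability measure. By scaling, the same holds for any mass. Apply this to $\tilde V=V+x^6/n$ and to the restriction of $\mu_0$ to $[-n,n]$. As in Section \ref{sec:prelim}, a subsequence converges vaguely to a solution.

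\emph{Uniqueness.} Take two solutions with the same initial data, and let $U=F-\tilde F$. By \eqref{eq:flux}, the derivative of $U$ along a trajectory of $\dot z=\frac12(w+\tilde w)(z)$ is $\frac1{2\pi}\im(R-\tilde R)(z)$. Let $|z|\le L$ and let $t$ be small. By Lemma \ref{lem:reg}(i), the backward trajectory from $(t,z)$ stays in $\HH\cap\{|z|\le L+1\}$ down to time $0$. By Lemma \ref{lem:burgers}, $|U(t,z)|\le C_L\sqrt t$. Lemma \ref{lem:max} applies to $\pm U$ with $t_0=0$, and gives $U=0$.

Uniqueness shows that symmetric data give symmetric solutions. With compactness, it also gives \emph{continuous dependence}: if initial data converge vaguely with bounded masses, then the solutions converge in the sense described after \eqref{eq:out}.

\emph{Convergence.} For $x\ge L_0$ and $t\ge1$, \eqref{eq:out} gives
\begin{equation}\label{eq:leak}
\frac d{dt}\mu_t([-x,x])=-|j_t(x)|-|j_t(-x)|.
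\end{equation}
Hence $\int_1^\infty|j_t(\pm x)|\,dt\le M$. Since $\rho\le4|j|/|x|^3$ in this region, $\int_1^\infty\mu_t(|x|\ge L_0)\,dt$ is finite.

Let $\chi\in C_c^\infty(\R,[0,1])$ equal $1$ on $[-L_0-1,L_0+1]$. The function $P_t=\frac12V-\log|\cdot|*(\chi\rho_t)$ is $C^1$, with $P_t'=-v_t+H((1-\chi)\rho_t)$. Since $\Sigma$ is quadratic, its increment between $\chi\rho_t$ and $\chi\rho_{t'}$ is $\int\frac12(P_t+P_{t'})\chi(\rho_{t'}-\rho_t)$. Using the antisymmetry of $H$, we deduce
\[
\frac d{dt}\Sigma(\chi\rho_t)=\int(\chi P_t)'j_t=-\int\chi\rho_tv_t^2+\int\chi'P_tj_t-\int(1-\chi)\rho_t\,H(\chi j_t).
\]
By Lemma \ref{lem:reg}, the quantities $\Sigma(\chi\rho_t)$, $\chi'P_t$ and $H(\chi j_t)$ are uniformly bounded for $t\ge1$. The last two terms are therefore integrable in time, and $\int_1^\infty\!\int\chi\rho v^2<\infty$. As $j^2\le C\rho v^2$ and $\chi j$ is uniformly continuous, $j_t\to0$ uniformly on $[-L_0-1,L_0+1]$. By \eqref{eq:J},
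\begin{equation}\label{eq:J0}
\JJ(t)\to0\qquad\text{as }t\to\infty .
\end{equation}
Every limit of time translates of the solution thus has zero flux and mass $m_\infty$. By Lemma \ref{lem:stat}, $m_\infty\le\frac1{12}$ and the limit is $\nu_{m_\infty}$. This proves the theorem, and also that $w_t\to\omega_{m_\infty}$ locally uniformly on $\overline\HH$.
\end{proof}

\section{Proofs of Theorems \ref{thm:bs} and \ref{thm:basin}}\label{sec:sub}
From now on, constants may depend on the solution, unless stated otherwise.

\subsection{Stability below the critical mass}
\begin{prop}\label{prop:exp}
Assume that $m=m_\infty<\frac1{12}$. Then $\|\mu_t-\nu_m\|\le Ce^{-ct}$. If moreover $m>0$, the solution does not explode, and $\supp\mu_t\subset[-a_*,a_*]$ for all $t$, then $W_\infty(\mu_t,\nu_m)\le Ce^{-\lambda t}$ with $\lambda=\frac12\sqrt{1-12m}$.
\end{prop}
\begin{proof}
Write $a=a_m$ and $b=b_m$, so that $a<a_*<b\le1$. Fix $d\in(0,a_*-a)$ and set $\zeta(t)=\mu_t(|x|>a+d)$. For large $t$, the velocity at $\pm(a+d)$ points inward. So $\mu_t([-a-d,a+d])$ increases to $m$, and
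\begin{equation}\label{eq:mz}
m\le m(t)\le m+\zeta(t).
\end{equation}

\emph{Step 1: $\zeta$ decays exponentially.} We have $\omega_m(b)=0<\omega_m'(b)$, and the coefficient $k$ in \eqref{eq:newton} tends to $\omega_m'(b)^2$ as $z\to b$ and $s\to\infty$. Choose a small disc $D$ centered at $b$, a time $t_1$ and $c>0$ such that, for $s\ge t_1$, we have $k\ge c^2$ in $D\cap\HH$ and $\re\frac{w_s(z)}{z-b}>0$ on $\partial D\cap\HH$. Backward characteristics cannot leave $D$ during these times. Start one at time $t$ from $x+i\eta\in D$. Then $\ddot y\ge c^2y$, the height $y$ stays bounded, and $-\dot y(t)\to\pi\rho_t(x)$ as $\eta\to0$. It follows that
\[
\rho_t(x)\le\frac{C}{\sinh c(t-t_1)},\qquad x\in D\cap\R .
\]
Let $f$ be the continuous function equal to $(x-a-\frac d2)_+$ for $x\le b$ and proportional to $x^{-2}$ for $x\ge b$. By the sign of $\omega_m$ and \eqref{eq:out}, we have $f'v_t\le-c'f$ outside $D$ for large $t$. Therefore
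\[
\frac d{dt}\int f\rho_t=\int f'v_t\rho_t\le-c'\int f\rho_t+Ce^{-ct},
\]
and $\int f\rho_t$ decays exponentially. The same holds on the negative side. With \eqref{eq:tail}, this gives $\zeta(t)\le CL^2e^{-c''t}+CL^{-2}$ for all $L\ge1$, and we optimize in $L$. If $m=0$, then \eqref{eq:mz} finishes the proof.

\emph{Step 2: barriers.} Let $m>0$. On $[-a,a]$, set $\phi(x)=(b^2-x^2)^{-1}$, so that $1\le\phi\le\frac1{2\lambda}$. For small $|\theta|$, let $\nu^\theta$ be the image of $\nu_m$ by $x\mapsto x+\theta\phi(x)$, and let $S_\theta(x)=\nu^\theta((x,\infty))$. The velocity of $\nu^\theta$ at $x+\theta\phi(x)$ is
\[
B(x+\theta\phi(x))+p.v.\int\Big(1+\theta\frac{\phi(x)-\phi(u)}{x-u}\Big)^{-1}\frac{\nu_m(du)}{x-u}.
\]
This is smooth in $\theta$, uniformly in $x\in(-a,a)$. It vanishes at $\theta=0$, where its derivative is
\[
\phi\,(B+H\nu_m)'-\big(H(\phi\nu_m)\big)'=-\tfrac12,
\]
because $\phi\nu_m$ has density $\frac1{2\pi}\sqrt{a^2-x^2}$. So the velocity is $-\frac\theta2+O(\theta^2)$.

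Let $\dot\theta=-\lambda\theta+C\theta^2$ and $\theta(t_0)=\theta_0$, with $C$ large and then $\theta_0>0$ small. Then $\theta(t)\le2\theta_0e^{-\lambda(t-t_0)}$, and $\dot\theta\phi$ is at least the velocity above. This means that $\partial_tS_{\theta(t)}$ is at least the flux of $\nu^{\theta(t)}$. The opposite inequality holds for $-\theta(t)$. By \eqref{eq:L} and Lemma \ref{lem:max}, the bounds
\begin{equation}\label{eq:sandwich}
S_{-\theta(t)}-\zeta(t_0)\le F_t-e(t_0)\le S_{\theta(t)}+\zeta(t_0)
\end{equation}
hold for all $t\ge t_0$ as soon as they hold at $t_0$.

We check that they do when $d\le\theta_0/2$ and $t_0$ is large. Consider the upper bound. For $x\ge a+d$, it follows from the definition of $\zeta$. For $x\le-a+d$, we have $S_{\theta_0}(x)=m$, and it follows from \eqref{eq:mz}. In between, $S_{\theta_0}(x)\ge S_0(x-\theta_0)\ge S_0(x)+c$, and it follows from $\|\mu_{t_0}-\nu_m\|\to0$. The lower bound follows by reflection, since $m(t_0)\ge m$.

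Taking $t_0=t/2$ in \eqref{eq:sandwich} and using Step 1, we get the first assertion. For the second, note that $\pm v_t(\pm x)\le-c$ on $[a+d,a_*]$ for large $t$. The mass of an interval $[-X,X]$ which shrinks from $X=a_*$ to $X=a+d$ at speed $c$ is then non-decreasing. Hence $\zeta(t_0)=0$ for large $t_0$, and \eqref{eq:sandwich} gives $W_\infty(\mu_t,\nu_m)\le\theta(t)/(2\lambda)$.
\end{proof}

\subsection{Confinement of the support}
For a $C^1$ function $X(t)>0$, set $\gamma_\pm(t)=\pm v_t(\pm X(t))-\dot X(t)$. For $t>0$,
\begin{equation}\label{eq:moving}
\frac d{dt}\mu_t([-X,X])=\frac d{dt}\big(F_t(-X)-F_t(X)\big)=-\rho_t(X)\gamma_+-\rho_t(-X)\gamma_- .
\end{equation}
Suppose that $\supp\mu_0\subset[-r,r]$. Take $X=r'+C\sqrt t$ with $r'>r$, use Lemma \ref{lem:reg}(i), and let $r'\downarrow r$. Since $m(t)\le m(0)$, we get
\begin{equation}\label{eq:speed}
m(t)=m(0),\qquad\supp\mu_t\subset[-r-C\sqrt t,\,r+C\sqrt t]\qquad\text{for }t\le\tau_0,
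\end{equation}
where $C$ and $\tau_0$ depend only on $M$ and on an upper bound for $r$.

\begin{lem}\label{lem:conf}
Let $\mu_0$ have mass $m$, and let $X\in C^2([0,T])$ be positive, with $\supp\mu_0\subset(-X(0),X(0))$ and $\gamma_\pm(0)<0$. Assume that
\begin{equation}\label{eq:acc}
\ddot X(t)\ge BB'(X(t))+mX(t)+\tfrac12|p(t)|
\end{equation}
whenever $\supp\mu_t\subset[-X(t),X(t)]$. Then $m(t)=m$ and $\supp\mu_t\subset[-X(t),X(t)]$ on $[0,T]$.
\end{lem}
\begin{proof}
By \eqref{eq:speed} and Lemma \ref{lem:reg}, the functions $\gamma_\pm$ are continuous on $[0,T]$. By \eqref{eq:moving}, the conclusion holds as long as both are negative. Suppose that this is the case on $[0,t']$. For small $\eta>0$, the function $\gamma^\eta=w_t(X+\eta)-\dot X$ is real and negative on $[0,t']$. Equation \eqref{eq:burgers} extends to real points outside the support. At such points $w'\le B'$, because $G'\le0$. Hence
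\[
\dot\gamma^\eta=-w_t'(X+\eta)\gamma^\eta+\tfrac12R_t'(X+\eta)-\ddot X\le-C\gamma^\eta+O(\eta),
\]
where $C$ depends only on $\max X$. Letting $\eta\to0$ gives $\gamma_+(t')\le e^{-Ct'}\gamma_+(0)$. By reflection, the same holds for $\gamma_-$. Neither function can therefore reach zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bs}]
By Proposition \ref{prop:exp}, it is enough to apply Lemma \ref{lem:conf} with $X\equiv a_*$. We have $B(a_*)=-a_*/6$ and $B'(a_*)=\frac12$. Thus $\gamma_\pm(0)\le\frac m{a_*-r}-\frac{a_*}6$, which is negative for $r<(1-9m)a_*$. Condition \eqref{eq:acc} reads
\begin{equation}\label{eq:pcond}
|p(t)|\le2a_*\big(\tfrac1{12}-m\big)\qquad\text{whenever }\supp\mu_t\subset[-a_*,a_*].
\end{equation}
For $m\le\frac1{18}$, this follows from $|p|\le ma_*$.

For general $m<\frac1{12}$, \eqref{eq:speed} provides $\tau>0$ such that \eqref{eq:pcond} holds on $[0,\tau]$ for all small $r$. Let $\check\mu_t$ be the reflection of $\mu_t$, which is also a solution. For $t\ge\tau$ with $\supp\mu_t\subset[-a_*,a_*]$, \eqref{eq:contr} gives
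\[
|p(t)|=\frac12\Big|\int_{-a_*}^{a_*}(\mu_t-\check\mu_t)((x,\infty))\,dx\Big|\le a_*\|\mu_\tau-\check\mu_\tau\|.
\]
As $r\to0$, both $\mu_0$ and $\check\mu_0$ tend to $m\delta_0$. By continuous dependence, the right-hand side tends to zero, uniformly in $\mu_0$. So \eqref{eq:pcond} holds for $r$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:basin}]
By symmetry, $p=0$. We write $X_0$ for the number in \eqref{eq:basin}. The inequality there says that $w_0(X_0)\le-\omega_m(X_0)$. We use the equation
\begin{equation}\label{eq:real}
\ddot X=BB'(X)+mX=\tfrac12(\omega_m^2)'(X),
\end{equation}
which conserves the energy $\dot X^2-\omega_m^2(X)$.

\emph{Sufficiency.} The solution of \eqref{eq:real} with $X(0)=X_0$ and $\dot X(0)=-\omega_m(X_0)$ stays between $X_0$ and $b_m$ for all $t\ge0$. If $\supp\mu_0\subset(-X_0,X_0)$ and the inequality is strict, Lemma \ref{lem:conf} shows that there is no explosion. This covers $\mu_0=m\delta_0$, with $X_0=b_m$, since Jensen's inequality gives $w_0(b_m)<\omega_m(b_m)=0$. Any other $\mu_0$ satisfying \eqref{eq:basin} is brought to the strict case by a dilation of ratio $1-\eta$, because $G_0(X_0)=\int\frac{X_0}{X_0^2-u^2}\mu_0(du)$. We let $\eta\to0$ and use continuous dependence.

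\emph{Necessity.} Assume that $m(t)\equiv m$. By \eqref{eq:leak} and Theorem \ref{thm:global}, $\mu_t([-L_0,L_0])$ is non-increasing for $t\ge1$ and tends to $m$. Hence $\supp\mu_t\subset[-L_0,L_0]$ for $t\ge1$.

Fix such a $t$, and solve \eqref{eq:real} backward from the real data $X(t)=L_0$, $\dot X(t)=w_t(L_0)$. As long as it exists, $X$ is the limit of the characteristics through $(t,L_0+i\eta)$, by \eqref{eq:newton}. So $w_s(X(s))=\dot X(s)$ for $s>0$. In particular $\rho_s(\pm X(s))=0$, and by \eqref{eq:moving} the difference $F_s(-X)-F_s(X)$ stays equal to $m$. Thus $X>0$ and
\begin{equation}\label{eq:edge}
\dot X(s)=w_s(X(s)),\qquad\supp\mu_s\subset[-X(s),X(s)]\qquad(s>0).
\end{equation}
It follows that $\dot X\ge B(X)$, so that $X\le L_0$. Therefore $X$ exists on $[0,t]$.

Let $t\to\infty$ along a subsequence. We obtain a bounded non-negative solution $X$ of \eqref{eq:real} on $[0,\infty)$ which satisfies \eqref{eq:edge}. Its energy is zero, because $w_s\to\omega_m$. As $\omega_m^2<0$ on $[0,a_m)$, the point $X_0=X(0)$ satisfies $X_0\ge a_m$ and $\dot X(0)=\pm\omega_m(X_0)$. If $X_0\le b_m$, this gives $\dot X(0)\le-\omega_m(X_0)$. If $X_0>b_m$, the same holds because $X$ is bounded. Finally, let $s\to0$ in \eqref{eq:edge}. We find $\supp\mu_0\subset[-X_0,X_0]$ and, by lower semicontinuity, $w_0(X_0)\le\dot X(0)\le-\omega_m(X_0)$.
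\end{proof}

\section{Proofs of Theorems \ref{thm:tri} and \ref{thm:soc}}\label{sec:crit}
In this section, we write $a=a_*$, $\xi=z^2-a^2$ and $\eps(t)=m(t)-\frac1{12}$. Then
\[
\omega_{1/12}=\tfrac12\xi^{3/2},\qquad R_t(z)=\tfrac14\xi^3+\eps(t)z^2+p(t)z+\tfrac2{27}.
\]
Let $h$ be the bounded harmonic function on $\HH$ with boundary values $h(x)=1-2\arc((x,\infty))$. On $\R$, we have $h=\pm1$ for $\pm x\ge a$, and $\partial_yh=0$ for $|x|<a$. Set
\[
c_*=\frac2{3\sqrt3\,\pi}<\frac18 .
\]

\subsection{The flux near the critical measure}
Near the edge, \eqref{eq:newton} rescales to an equation with a quadratic force. The next lemma, proved in Appendix \ref{app:liou}, shows that a trajectory which remains in $\HH$ is rigid.

\begin{lem}\label{lem:liou}
Let $\beta\ge0$. The only bounded solution $Z:\R\to\overline\HH$ of $\ddot Z=2a(Z^2+\beta^2)$ is $Z\equiv i\beta$.
\end{lem}

\begin{prop}\label{prop:key}
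For every $\kappa>0$, there exist $K\ge1$ and $\ell_0\in(0,1]$, depending only on $\kappa$ and $M$, with the following property. Let $t\ge2$ and $0<\ell\le\ell_0$, and assume that a solution satisfies
\[
\JJ(t)\le\ell^3,\qquad0\le\eps(t)\le\ell^2 .
\]
Then, with $T=K\ell^{-1/2}$,
\begin{equation}\label{eq:key}
\big\|j_s-c_*\eps(t)^{3/2}h\big\|_{L^\infty(\R)}\le\kappa\ell^3,\qquad t+T-1\le s\le t+T.
\end{equation}
In particular, by \eqref{eq:J}, $\JJ(t+T)\le c_*\eps(t)^{3/2}+\kappa\ell^3$.
\end{prop}

\begin{proof}
If the statement fails for some $\kappa$, there is a sequence of counterexamples with $K=n$ and $\ell\le n^{-8}$. We omit the index $n$, and we shift time so that the hypotheses hold at time $0$. All limits are taken as $n\to\infty$, along subsequences when necessary, and constants do not depend on $n$. Note that $\ell^{1/2}T\to\infty$ and $\ell^{3/2}T^2\to0$. We may assume that $\eps(0)/\ell^2\to2\beta^2$ with $\beta\ge0$.

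\emph{Step 1: the coefficients are almost frozen.} For $s,s'\in[0,T]$,
\begin{equation}\label{eq:frozen}
|\eps(s)-\eps(s')|+|p(s)-p(s')|\le C\ell^3(1+|s-s'|).
\end{equation}
For $\eps$, this is \eqref{eq:lip}. For $p$, take $\chi$ as in Section \ref{sec:global}. Then $\frac d{ds}\int x\chi\rho_s=\int(x\chi)'j_s=O(\ell^3)$, while $\rho_s\le4\ell^3|x|^{-3}$ on the support of $1-\chi$, by \eqref{eq:out}.

In particular, $\eps(s)=\eps(0)+o(\ell^2)$ on $[0,T]$. By compactness and Lemma \ref{lem:stat}, the following hold uniformly for $s\in[0,T]$: $w_s\to\frac12\xi^{3/2}$ locally uniformly on $\overline\HH$, the density $\rho_s$ tends uniformly to that of $\nu_*$, and $p(s)\to0$. We claim that in fact
\begin{equation}\label{eq:psmall}
\sup_{[0,T]}|p|=o(\ell^2).
\end{equation}
The function $E=w_s^2-R_s$ satisfies $|\im E|\le2\pi\ell^3$ on $\HH$, so $|E'|\le C\ell^3/y$. Hence $E=\re E(i)+O(\ell^3|\log\ell|)$ on $\{|z|\le2,\ y\ge\ell\}$. On this set we can write, for either sign,
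\[
w_s^2=\tfrac14\xi^3+\eps(s)\xi+p(s)(z\mp a)+c_\pm+O(\ell^3|\log\ell|),
\]
with real constants $c_\pm\to0$ such that $c_+-c_-=2ap(s)$. Suppose that $|p(s)|\ge\eta\ell^2$ for a fixed $\eta>0$ and some times $s=s_n$. By reflection, we may assume that $r^3:=|c_+|\ge a|p(s)|$. Then $r\to0$, $r\gg\ell$, and
\[
r^{-3}w_s(a+rZ)^2\to2a^3Z^3\pm1\qquad\text{locally uniformly in }Z\in\HH .
\]
The limit has a simple zero in $\HH$. By Hurwitz's theorem, so does $w_s^2$, which is impossible for a square. This proves \eqref{eq:psmall}.

\emph{Step 2: characteristics stay near the edge.} Take any times $s=s_n\in[T/2,T]$ and any points $z_n\in\HH$ with $z_n\to a$. Let $z(\sigma)$, $0\le\sigma\le T/2$, be the position at time $s-\sigma$ of the characteristic through $(s,z_n)$. In Steps 2 and 3, a dot denotes $d/d\sigma$. We claim that $z(\sigma)\to a$ uniformly.

Near $a$, the variable $\Xi=\xi^{-1/2}$ has positive real part, and $\dot\Xi=z\,w\,\xi^{-3/2}$. Fix a small $d>0$. For large $n$, the velocity $\dot\Xi$ is close to $a/2$ whenever $d\le|\xi|\le4d$, so that $|\arg\dot\Xi|\le\pi/6$. A path which starts in the right half-plane with $|\Xi|=d^{-1/2}$ and moves in such directions keeps $|\Xi|\ge\frac{\sqrt3}2d^{-1/2}$. It cannot reach $|\xi|=4d$. This proves the claim. It follows that $\dot z=-w(z)\to0$ uniformly as well.

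\emph{Step 3: the flux at the edge.} By \eqref{eq:newton}, Step 1 and $3a^2=2$,
\begin{equation}\label{eq:scaled}
\ddot z=\tfrac34z\xi^2+\eps z+\tfrac12p=(2a+o(1))(z-a)^2+(2a\beta^2+o(1))\ell^2 .
\end{equation}
Set
\[
N(\sigma)=|z-a|^{1/2}+|\dot z|^{1/3},\qquad\Delta(\sigma)=\min(\sigma,\ T/2-\sigma,\ \ell^{-1/2}).
\]
We show that $N\Delta$ is bounded, by a point selection argument in the style of \cite{PQS}. Suppose not. Let $\sigma_*$ maximize $N\Delta$, and write $N_*,\Delta_*$ for the values there. Then $N_*\Delta_*\to\infty$, so $N_*\gg\ell^{1/2}$. Also $N\le2N_*$ for $|\sigma-\sigma_*|\le\Delta_*/2$, since $\Delta$ is $1$-Lipschitz. By \eqref{eq:scaled}, the functions $\tau\mapsto N_*^{-2}(z(\sigma_*+\tau/N_*)-a)$ converge in $C^1_{loc}$ to a bounded solution $Z:\R\to\overline\HH$ of $\ddot Z=2aZ^2$. It satisfies $|Z(0)|^{1/2}+|\dot Z(0)|^{1/3}=1$, which contradicts Lemma \ref{lem:liou}.

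Since $N\Delta\le C$, the functions $\tau\mapsto\ell^{-1}(z(T/4+\ell^{-1/2}\tau)-a)$ converge to a bounded solution of the equation in Lemma \ref{lem:liou}. Therefore
\begin{equation}\label{eq:saddle}
z(T/4)=a+i\beta\ell+o(\ell),\qquad\dot z(T/4)=o(\ell^{3/2}).
\end{equation}
Consider the energy with frozen coefficients, $\mathcal E(\sigma)=\dot z(\sigma)^2-R_s(z(\sigma))$. By \eqref{eq:frozen},
\[
|\dot{\mathcal E}|=|\dot z|\,|R'_{s-\sigma}(z)-R_s'(z)|\le C\ell^3(1+\sigma)N^3 .
\]
On $(0,T/4]$, we have $N^3\le C\ell^{3/2}+\min(o(1),C\sigma^{-3})$. As $\ell^{3/2}T^2\to0$, dominated convergence gives $\mathcal E(0)=\mathcal E(T/4)+o(\ell^3)$. By \eqref{eq:flux}, \eqref{eq:psmall} and \eqref{eq:saddle},
\[
j_s(z_n)=-\frac{\im\mathcal E(0)}{2\pi}=\frac{\ell^3}{2\pi}\im\big(2a^3(i\beta)^3+4a\beta^2(i\beta)\big)+o(\ell^3)=\frac{4a}{3\pi}\beta^3\ell^3+o(\ell^3).
\]
This is $J+o(\ell^3)$, where $J=c_*\eps(0)^{3/2}$. By reflection, the flux near $-a$ is $-J+o(\ell^3)$.

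The sequences $s_n$ and $z_n$ were arbitrary, and $j$ and $h$ are continuous on $\overline\HH$. Hence there exists $d>0$ such that, for large $n$,
\begin{equation}\label{eq:edgeflux}
|j_s(x)-Jh(x)|\le\tfrac\kappa4\ell^3\qquad\text{for }\big||x|-a\big|\le d,\quad s\in[T/2,T].
\end{equation}

\emph{Step 4: from the edges to the whole line.} Let $\tau\in(0,1)$ and $s_0=T/2+1$. For $s\in[s_0,T]$, the function $u_s=(F_s-F_{s-\tau})/\tau$ is a time average of $j$. By \eqref{eq:L}, it solves $\partial_su+\LL u=0$, where the coefficients of $\LL$ are averaged between the times $s$ and $s-\tau$. Introduce the harmonic function
\[
\Phi(z)=1+\im\big(\sqrt{z^2-a^2}-z\big)+\frac12\im\frac1{z+i},\qquad\frac12\le\Phi\le2 .
\]
For $|x|\le a-d$, we have $\partial_y\Phi\le-\frac12$, $\bar\rho\ge c$ and $\bar v\to0$. For $|x|\ge a+d$, we have $\partial_x\Phi=x/(1+x^2)^2$, $x\bar v\ge cx^4$ and $\bar\rho\to0$, by Step 1 and \eqref{eq:out}. The gradients of $\Phi$ and $h$ are bounded on these two sets. So on both of them, uniformly in $\tau$ and $s$, we have $\LL h\to0$ and $\LL\Phi\ge c_1\Phi$ for large $n$, with $c_1>0$. Now set
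\[
U=\pm(u_s-Jh)-\ell^3\Big[\frac\kappa4+\Big(\frac\kappa4+4e^{-c_1(s-s_0)}\Big)\Phi\Big].
\]
This function is negative at time $s_0$, because $|u-Jh|\le2\ell^3$. It is negative for $\big||x|-a\big|\le d$, by \eqref{eq:edgeflux}. At all other real points,
\[
\partial_sU+\LL U\le o(\ell^3)-\tfrac\kappa4c_1\ell^3\Phi\le0 .
\]
Lemma \ref{lem:max} gives $U\le0$. Letting $\tau\to0$, we find $|j_s-Jh|\le\ell^3\big(\frac34\kappa+8e^{-c_1(s-s_0)}\big)$. Thus \eqref{eq:key} holds for large $n$, a contradiction.
\end{proof}

\subsection{The three regimes}
Once the flux is at most of order $\eps^{3/2}$, with $\eps$ small, it remains so.

\begin{lem}\label{lem:trap}
For every $A\ge1$, there exists $\eps_A>0$, depending only on $A$ and $M$, with the following property. If at some time $t\ge2$
\begin{equation}\label{eq:trap}
0<\eps(t)\le\eps_A,\qquad\JJ(t)\le A\eps(t)^{3/2},
\end{equation}
then the solution is of type \textup{(II)}, and
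\begin{equation}\label{eq:law}
\big\|j_s-c_*\eps(s)^{3/2}h\big\|_{L^\infty(\R)}=o\big(\eps(s)^{3/2}\big)\qquad\text{as }s\to\infty .
\end{equation}
\end{lem}
\begin{proof}
Apply Proposition \ref{prop:key} with $\kappa=\frac1{8A}$ and $\ell=A^{1/3}\eps(t)^{1/2}$, and let $t'=t+K\ell^{-1/2}\ge t+1$. If $\eps_A$ is small, the proposition and \eqref{eq:lip} give
\[
\JJ(t')\le\tfrac14\eps(t)^{3/2},\qquad\eps(t')\ge\eps(t)-2K\ell^{5/2}\ge\tfrac12\eps(t).
\]
So \eqref{eq:trap} holds again at time $t'$. By induction and monotonicity, $\eps(s)>0$ and $\JJ(s)\le3A\eps(s)^{3/2}$ for all $s\ge t$. By Theorem \ref{thm:global}, $\eps(s)\to0$ and $\mu_s\to\nu_*$.

Now let $\kappa$ be arbitrary, and apply the proposition at large times $s$, with $\ell=(3A)^{1/3}\eps(s)^{1/2}$. The time $s'=s+K\ell^{-1/2}$ is continuous in $s$, so it takes all large values. Moreover, $\eps(s')/\eps(s)\to1$ by \eqref{eq:lip}. This proves \eqref{eq:law}.

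For an interval $I=[x_1,x_2]$, we have $\frac d{ds}\mu_s(I)=j_s(x_1)-j_s(x_2)$. So, uniformly in $I$,
\begin{equation}\label{eq:dI}
\frac d{ds}\mu_s(I)=-2c_*\eps(s)^{3/2}\big(\arc(I)+o(1)\big).
\end{equation}
Let $I$ increase to $\R$. The Lipschitz function $\eps$ satisfies $\dot\eps=-(2c_*+o(1))\eps^{3/2}$ almost everywhere, and hence
\[
\eps(s)\sim(c_*s)^{-2}=\frac{27\pi^2}{4s^2}.
\]
Integrating \eqref{eq:dI} from $s$ to $\infty$ gives $\|\mu_s-\nu_*-\eps(s)\arc\|=o(\eps(s))$, which is (II).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tri}]
The three cases exclude each other. If $m_\infty<\frac1{12}$, then (I) holds by Proposition \ref{prop:exp}. Let $m_\infty=\frac1{12}$, so that $\eps\ge0$. If \eqref{eq:trap} holds with $A=1$ at some time $t\ge2$, we are in case (II), and \eqref{eq:law} holds.

Otherwise, $\eps(t)^{3/2}\le\JJ(t)$ for all large $t$. Take $K$ and $\ell_0$ from Proposition \ref{prop:key} with $\kappa=\frac18$. By \eqref{eq:J0}, there is a large $t_0$ with $\JJ(t_0)\le\ell_0^3$. Set $\ell_n=4^{-n/3}\ell_0$ and $t_{n+1}=t_n+K\ell_n^{-1/2}$. If $\JJ(t_n)\le\ell_n^3$, then $\eps(t_n)\le\ell_n^2$, and the proposition gives
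\[
\JJ(t_{n+1})\le(c_*+\tfrac18)\ell_n^3\le\ell_{n+1}^3 .
\]
Since $t_n\le C4^{n/6}$, we obtain $\JJ(t)=O(t^{-6})$. Then (III) follows from \eqref{eq:lip}.

It remains to prove openness. Type (I) means that $m(t)<\frac1{12}$ for some $t>0$, and this condition is open by continuous dependence. Let $\mu_0$ be of type (II), so that \eqref{eq:law} holds by the above, and let $\mu_0^n\to\mu_0$ weakly. Choose $M$ to bound all the masses. For large $t$, the last supremum in \eqref{eq:J}, computed for $\mu$, is at most $\frac12\eps(t)^{3/2}$. Let $A\ge1$ be at least the constant in \eqref{eq:J}, and fix such a $t$ with $\eps(t)<\eps_A$. That supremum is taken over a compact set. By continuous dependence, $\mu^n$ satisfies \eqref{eq:trap} at time $t$ for large $n$, and so it is of type (II).
\end{proof}

\subsection{Concentrated data}
\begin{proof}[Proof of Theorem \ref{thm:soc}]
By Theorem \ref{thm:tri}, it is enough to show that \eqref{eq:dom} implies $\eps(t)\ge ct^{-2}$ for large $t$. The last assertion then follows by taking $\mu_0=m\delta_0$.

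Let $\arc_r$ be the arcsine law on $\{x^2\le a^2-r\}$, whose Cauchy transform is $(\xi+r)^{-1/2}$. For small $\ell>0$, consider
\[
\tilde\mu=\nu_*+\frac\ell4\int_0^\ell\arc_r\,dr,\qquad\text{for which}\quad\tilde w=\frac12\xi^{3/2}+\frac\ell2\big(\sqrt{\xi+\ell}-\sqrt\xi\big).
\]
Its mass is $\frac1{12}+\frac{\ell^2}4$. For $x>0$, the number $\tilde w(x)$ is real or purely imaginary, and so the flux vanishes, unless $-\ell<\xi<0$. In that range,
\[
\tilde\rho\tilde v=\frac1{2\pi}\sqrt{|\xi|}\,(|\xi|+\ell)\cdot\frac\ell2\sqrt{\ell-|\xi|}\le\frac{\ell^3}{4\pi}.
\]
On the other hand, $\partial_\ell\tilde\mu([0,x])\ge\frac\ell4\arc_\ell([0,x])$, which is non-negative and equals $\ell/8$ when $\xi>-\ell$. Choose $\ell=(t+t_0)^{-1}$, so that $\dot\ell=-\ell^2$. Then
\[
\partial_t\tilde\mu_t([0,x])\le-\tilde\rho\tilde v,\qquad x>0 .
\]
By symmetry, $\partial_t\mu_t([0,x])=-\rho v$. Let $U$ be the harmonic extension of the odd function equal to $(\tilde\mu_t-\mu_t)([0,x])$ for $x>0$. It has the same gradient as $F-\tilde F$, and it vanishes on the imaginary axis. By \eqref{eq:L}, $\partial_tU+\LL U\le0$ for $x>0$.

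We have $(\tilde\mu-\nu_*)([0,x])\le C\ell^2\min(x,1)$ and $\nu_*([0,x])\ge c\min(x,1)$. For $t_0$ large, \eqref{eq:dom} therefore gives $\tilde\mu_0((-x,x))\le\mu_0((-x,x))$ for all $x>0$. By vague continuity, $\limsup_{t\downarrow0}U(t,x)\le0$. This holds locally uniformly in $x\ge0$, because the distribution functions are monotone and that of $\tilde\mu_0$ is continuous. Lemma \ref{lem:max} yields $U\le0$ for $x>0$. Letting $x\to\infty$, we conclude that $\eps(t)\ge\frac14(t+t_0)^{-2}$.
\end{proof}

\begin{rmk}\label{rmk:end}\
\begin{enumerate}[(i)]
\item Let $m>\frac1{12}$. The data $m\delta_x$ is of type (II) for $x=0$. It tends vaguely to zero as $x\to\infty$, so it is of type (I) for large $x$, by continuous dependence. Both types are open, hence some $x$ gives type (III).
\item Let $\mu_0=\frac1{12}\delta_0$. By Theorem \ref{thm:basin}, it does not explode, so it is of type (III). Since $w_0(a)<0$, Lemma \ref{lem:conf} applies to the solution of \eqref{eq:real} with $X(0)=a$ and $\dot X(0)=-\eta$, for small $\eta>0$. This solution satisfies $\dot X^2=\eta^2-\frac14(a^2-X^2)^3$. It turns back at a distance of order $\eta^{2/3}$ from $a$, after a time of order $\eta^{-1/3}$ which is continuous in $\eta$. Thus $\supp\mu_t\subset(-\infty,a-ct^{-2}]$ for large $t$, and $\|\mu_t-\nu_*\|\ge c't^{-5}$.
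\end{enumerate}
\end{rmk}

\appendix
\section{Proof of Lemma \ref{lem:reg}}\label{app:reg}
Set $q=-\im G/y=\int|z-u|^{-2}\mu(du)$. Then $|G'|\le q$, and by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:cs}
|G|^2\le Mq,\qquad q+\re G'=2y^2\int\frac{\mu(du)}{|z-u|^4}\ge\frac2M(\im G)^2 .
\end{equation}
Along a characteristic,
\begin{equation}\label{eq:Gdot}
\frac d{ds}G=-B'G+mz+\frac p2,\qquad-\frac{\dot y}y=q-\frac{3x^2-y^2-1}2 .
\end{equation}
Suppose that a characteristic exists on $[t-\tau,t]$, and that $|k|\le K$ in \eqref{eq:newton}. The function $P=-\dot y/y$ satisfies $\dot P\ge P^2-K$ and does not blow up. Therefore
\begin{equation}\label{eq:sturm}
q-\frac{3x^2-y^2-1}2\le\sqrt K\coth(\sqrt K\tau)\le\frac1\tau+K\tau\qquad\text{at time }t-\tau .
\end{equation}

\begin{proof}[Proof of (i)]
Let $L=1+|z|$ and $A=|G_t(z)|$. We may assume that $A$ exceeds a large constant. Follow the characteristic backward from $(t,z)$ during a time $\tau=\min(t,cL^{-2},cL/A)$, with $c$ small. As long as it stays in $\{|z|\le2L\}$, we have $|B'|\le CL^2$ and $\int(m|z|+|p|)\,ds\le C$. So \eqref{eq:Gdot} gives $A/2\le|G|\le2A$. The speed is then at most $2A+CL^3$, and the characteristic does stay in this set. By \eqref{eq:cs} and \eqref{eq:sturm}, with $K=CL^4$,
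\[
A^2\le C(\tau^{-1}+L^2)\le C(t^{-1}+L^2+A/L).
\]
This gives (i).
\end{proof}

\begin{proof}[Proof of (ii)]
Constants may now depend on $t_0$ and $L$. We show that
\begin{equation}\label{eq:holder}
|\im G_t(z)|^6\,|G_t'(z)|\le C\qquad\text{for }t\ge t_0,\ |z|\le L .
\end{equation}
By (i), we may assume that $\alpha=w_t'(z)$ has large modulus. Then $y\le|G|/|G'|\le C/|\alpha|$. Follow the characteristic backward during the time $\tau=|\alpha|^{-1/3}$. Its speed is bounded, by (i), so $y=O(\tau)$ along it. By \eqref{eq:Gdot}, $\im G$ changes by $O(\tau)$.

Differentiating \eqref{eq:burgers} in $z$ shows that $\delta(s)=\exp\big(-\int_s^tw'_{s'}(z(s'))\,ds'\big)$ solves $\ddot\delta=\frac12R_s''(z)\delta$, with $\delta(t)=1$ and $\dot\delta(t)=\alpha$. The coefficient $R''$ is bounded, and $|\alpha\tau|^{-1}=\tau^2$. At time $t-\tau$, we thus have
\[
\delta=-\alpha\tau(1+O(\tau^2)),\qquad\dot\delta=\alpha(1+O(\tau^2)),\qquad w'=\frac{\dot\delta}\delta=-\frac1\tau+O(\tau).
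\]
Now $\re w'=\re G'+\frac12(3x^2-3y^2-1)$. Adding \eqref{eq:sturm}, we find $q+\re G'\le C\tau$ at time $t-\tau$. By \eqref{eq:cs}, $(\im G)^2\le C\tau$ at that time, and hence also at time $t$. This is \eqref{eq:holder}.

It follows that $(\im G_t)^7$ is Lipschitz on half-discs. So $\mu_t$ has a locally $\frac17$-H\"older density. By the Plemelj--Privalov theorem, $G_t$ is $\frac17$-H\"older on closed half-discs, uniformly for $t\ge t_0$. At height $y$, \eqref{eq:burgers} and Lemma \ref{lem:burgers} give $|G_t-G_{t'}|\le C|t-t'|/y+C|t-t'|^{1/2}$ for $|t-t'|\le1$. Applying this at $z+i|t-t'|^{1/2}$ gives H\"older continuity in time.
\end{proof}

\begin{proof}[Proof of (iii)]
By reflection, it is enough to consider a point $x_0>L$ with $\rho_t(x_0)>0$. Follow the characteristic backward from $(t,x_0+i\eta)$, with $\eta$ small, and denote by $\sigma$ the elapsed time. We stop when $x=L$, $y=1$ or $\sigma=2L^{-2}$. Until then, $t-\sigma\ge L^{-2}$, so (i) gives $|G|\le Cx$. For $L_0$ large,
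\[
\frac{dx}{d\sigma}=-\frac{x^3}2+O(x)\le-\frac{x^3}3,\qquad k=\frac{15}4x^4+O(x^2)>0 .
\]
Initially, $dy/d\sigma$ is close to $\pi\rho_t(x_0)>0$. By \eqref{eq:newton}, it remains positive. Then \eqref{eq:Gdot} gives $q\ge x^2$. As $q\le M/y^2$, we get $y\le\sqrt M/x<1$. Moreover, $x$ reaches $L$ within a time $\frac32L^{-2}$. So we stop at $x=L$.

Let $\varrho=-\im G=qy$. By \eqref{eq:cs}, $|xy\re G|\le\varrho\,x\sqrt{M/q}\le\sqrt M\varrho$. Hence, by \eqref{eq:Gdot},
\[
\frac{d\varrho}{d\sigma}=\varrho\re B'-3xy\re G+my\ge\Big(\frac32x^2-C\Big)\varrho,\qquad\text{so that}\qquad\frac d{d\sigma}\log(x^3\varrho)\ge-C .
\]
The initial value of $x^3\varrho$ is therefore at most $CL^3\varrho_*$, where $\varrho_*$ is the value of $\varrho$ at the final point $L+iy$, reached at some time $s\ge t-2L^{-2}$. Splitting the Poisson integral at $|u-L|=1$ gives
\[
\varrho_*\le\pi\sup_{|u-L|\le1}\rho_s(u)+My,\qquad My\le\frac{M\varrho_*}{L^2}\le\frac{\varrho_*}2 .
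\]
We conclude by letting $\eta\to0$.
\end{proof}

\section{Proof of Lemma \ref{lem:liou}}\label{app:liou}
Write $Z=X+iY$ and $D=Z-i\beta$, so that $\ddot D=2a(Z+i\beta)D$. Since $Z$ and $\ddot Z$ are bounded, so is $\dot Z$. The bounded function $I=\im(\overline D\dot D)$ satisfies
\[
\dot I=2a(Y+\beta)|D|^2\ge0 .
\]
Thus $\dot I$ is integrable and uniformly continuous, and it tends to zero at $\pm\infty$.

If $\beta>0$, then $D\to0$, and so $I\to0$, at both ends. Being monotone, $I$ vanishes identically. Hence $D\equiv0$.

If $\beta=0$, then $Y^3\le Y|Z|^2\to0$ at both ends. As $\ddot Y$ is bounded, $\dot Y\to0$ too. So $I=X\dot Y-Y\dot X\to0$, and again $I\equiv0$. This gives $Y\equiv0$. Then $X$ is bounded and convex, hence constant, and the equation forces $X=0$. \qed

\begin{thebibliography}{99}
\bibitem{AD} R. Allez and L. Dumaz. Random matrices in non-confining potentials. \emph{J. Stat. Phys.}, 160:681--714, 2015.
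\bibitem{BTW} P. Bak, C. Tang and K. Wiesenfeld. Self-organized criticality: an explanation of the $1/f$ noise. \emph{Phys. Rev. Lett.}, 59:381--384, 1987.
\bibitem{BDLL} C. Bertucci, M. Debbah, J.-M. Lasry and P.-L. Lions. A spectral dominance approach to large random matrices. \emph{J. Math. Pures Appl.}, 164:27--56, 2022.
\bibitem{Bi} P. Biane. On the free convolution with a semi-circular distribution. \emph{Indiana Univ. Math. J.}, 46:705--718, 1997.
\bibitem{BS} P. Biane and R. Speicher. Free diffusions, free entropy and free Fisher information. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 37:581--606, 2001.
\bibitem{BKM} P. Biler, G. Karch and R. Monneau. Nonlinear diffusion of dislocation density and self-similar solutions. \emph{Comm. Math. Phys.}, 294:145--168, 2010.
\bibitem{BIPZ} E. Br\'ezin, C. Itzykson, G. Parisi and J.-B. Zuber. Planar diagrams. \emph{Comm. Math. Phys.}, 59:35--51, 1978.
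\bibitem{DGZ} P. Di Francesco, P. Ginsparg and J. Zinn-Justin. 2D gravity and random matrices. \emph{Phys. Rep.}, 254:1--133, 1995.
\bibitem{DGM} C. Donati-Martin, B. Groux and M. Ma\"ida. Convergence to equilibrium in the free Fokker--Planck equation with a double-well potential. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 54:1805--1818, 2018.
\bibitem{GS} A. Guionnet and D. Shlyakhtenko. Free diffusions and matrix models with strictly convex interaction. \emph{Geom. Funct. Anal.}, 18:1875--1916, 2009.
\bibitem{Mu} S. Mustapha. Trend to equilibrium for granular media equations under non-convex potentials and application to log gases. arXiv:2011.08547, 2020.
\bibitem{PQS} P. Pol\'a\v{c}ik, P. Quittner and P. Souplet. Singularity and decay estimates in superlinear problems via Liouville-type theorems, I. \emph{Duke Math. J.}, 139:555--579, 2007.
\bibitem{RS} L. C. G. Rogers and Z. Shi. Interacting Brownian particles and the Wigner law. \emph{Probab. Theory Related Fields}, 95:555--570, 1993.
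\end{thebibliography}

\end{document}
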